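# The Worst Case of the $L_1$ Regularized Bundle Method for SVMs and the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundle method for regularized risk minimization (BMRM) reaches precision $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations when the regularizer is strongly convex and the subgradients are bounded. The method is also used with the penalty $\lambda\|w\|_1$, to which that analysis does not apply. We study this case for the method without line search, started at the origin and with zero included as a lower bound on the risk. For linear Support Vector Machines (SVMs) with $d$ features in $[-1,1]$, the worst-case number of iterations is $d^{\Theta(1/(\lambda\epsilon)^2)}$, provided that $\lambda$ and $\epsilon$ are below an absolute constant and $d\ge(\lambda\epsilon)^{-12}$. For the Lasso with normalized data it is $d^{\Theta(1/\lambda^2)}$ at every fixed precision $\epsilon\le 1/10$, provided that $\lambda$ is small and $d\ge\lambda^{-12}$. Up to a constant in the exponent, these are the costs of exhaustive search over sparse weight vectors. In our examples every linear program along the slow run has a unique solution, and for fixed $\lambda$ and $\epsilon$ there are only $O(d)$ training instances.

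**Keywords:** bundle methods, cutting plane method, $L_1$ regularization, lower bounds, support vector machines, Lasso

## 1. Introduction

Sparse linear predictors are commonly trained by solving

$$\min_{w\in\mathbb R^d} J(w):=\lambda\|w\|_1+R_{\rm emp}(w),\qquad R_{\rm emp}(w):=\frac1m\sum_{i=1}^m l(x_i,y_i,w). \tag{1}$$

We consider the two best known instances, each with its usual normalization.

- In an *SVM problem*, $l(x,y,w)=\max(0,1-y\langle w,x\rangle)$, with $y_i\in\{\pm1\}$ and $\|x_i\|_\infty\le1$.
- In a *Lasso problem*, $l(x,y,w)=\frac12(\langle w,x\rangle-y)^2$, and the response and each feature have mean square at most $1$ over the sample.

The BMRM algorithm of Teo et al. (2010) replaces the risk by the maximum of the linearizations collected so far, and leaves the regularizer as it is. The regularizer is the only source of stabilization. When it is strongly convex and the subgradients are bounded, Teo et al. prove that $O(1/(\lambda\epsilon))$ iterations suffice. The dependence on $\epsilon$ is tight (Zhang et al., 2010). Teo et al. also run the method with the $L_1$ penalty, and point out in their Appendix C that their proof does not cover this case.

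One might hope for a similar guarantee for (1). The known exponential examples for cutting plane methods cannot occur here, because a covering argument bounds the number of iterations by a polynomial in $d$ once $\lambda$ and $\epsilon$ are fixed. The problem itself is also easy: mirror descent solves any SVM problem with $O(\log d/(\lambda\epsilon)^2)$ subgradients (Beck and Teboulle, 2003).

We show that the covering argument already gives the right exponent, up to a constant factor. For small $\lambda$ and $\epsilon$ and for $d\ge(\lambda\epsilon)^{-12}$, the worst-case iteration count $T$ on SVM problems satisfies

$$\log T=\Theta\!\left(\frac{\log d}{(\lambda\epsilon)^2}\right).$$

Thus the bound for mirror descent describes the *logarithm* of the cost of BMRM. For the Lasso, with small $\lambda$ and $d\ge\lambda^{-12}$, the method can spend $d^{\Omega(1/\lambda^2)}$ iterations without improving on $w=0$, although the optimum is better by a constant. Neither lower bound depends on how the linear programming solver breaks ties.

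Section 2 describes the algorithm and states the results. Section 3 builds the counter on which both lower bounds rest. Section 4 discusses earlier work, and Section 5 concludes. The data sets and the longer proofs are in Appendix A.

### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $a_+=\max(0,a)$. The $j$-th component of $w$ is $w^{(j)}$, and $\mathbf I(\cdot)$ is the indicator function. The *cut* at $w'$ is the affine function $R_{\rm emp}(w')+\langle a,w-w'\rangle$, where $a$ is the subgradient computed at $w'$.

## 2. Bundle Methods with $L_1$ Regularization

The following is Algorithm 2 of Teo et al. (2010), with the subproblem of their Appendix C.

**Algorithm 1** ($L_1$ regularized BMRM). Set $w_0=0$. For $t=1,2,\dots$:

1. Compute $a_t\in\partial R_{\rm emp}(w_{t-1})$ and $b_t=R_{\rm emp}(w_{t-1})-\langle a_t,w_{t-1}\rangle$.
2. Let $R_t(w)=\max\{0,\ \max_{i\le t}\langle a_i,w\rangle+b_i\}$.
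3. Let $w_t$ be a minimizer of $J_t(w):=\lambda\|w\|_1+R_t(w)$.
4. Stop if $\epsilon_t:=\min_{0\le i\le t}J(w_i)-J_t(w_t)\le\epsilon$.

The zero in step 2 records that the risk is nonnegative. Some safeguard of this kind is necessary, since without it the first subproblem is unbounded whenever $w=0$ is not optimal. The gap $\epsilon_t$ is nonincreasing and bounds $\min_{i\le t}J(w_i)-J^*$ from above, where $J^*$ is the optimal value of (1).

Steps 1 and 3 may leave a choice. We call the run *forced up to iteration $T$* if $R_{\rm emp}$ is differentiable at $w_0,\dots,w_T$ and each of $J_1,\dots,J_T$ has exactly one minimizer. All exact implementations then produce the same $w_0,\dots,w_T$.

### 2.1 Convergence Analysis

We begin with the upper bound. It is a direct application of Maurey's covering argument (Pisier, 1981).

**Theorem 1** *Algorithm 1 stops within $(2d+1)^{\lceil 4/(\lambda\epsilon)^2\rceil}$ iterations on every SVM problem, and within $(2d+1)^{\lceil 2/(\lambda^2\epsilon)\rceil}$ iterations on every Lasso problem.*

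The proof only shows that no two iterates are close to the same member of a fixed list of sparse vectors. Our main results say that the algorithm can be about as slow as reading through such a list. In both, $c>0$ is an absolute constant.

**Theorem 2** *Let $0<\lambda,\epsilon\le c$ and $d\ge(\lambda\epsilon)^{-12}$. There is an SVM problem with $d$ features and $m\le 2^{1/(\lambda\epsilon)^2}d$ instances, and an integer $T\ge d^{\,c/(\lambda\epsilon)^2}$, such that the run of Algorithm 1 is forced up to iteration $T$ and*

$$J(w_t)>J^*+\epsilon\qquad\text{for all }0\le t\le T.$$

**Theorem 3** *Let $0<\lambda\le c$ and $d\ge\lambda^{-12}$. There is a Lasso problem with $d$ features and $m\le d$ instances, and an integer $T\ge d^{\,c/\lambda^2}$, such that the run of Algorithm 1 is forced up to iteration $T$ and*

$$J(w_t)\ge J(0)>J^*+\tfrac1{10}\qquad\text{for all }0\le t\le T.$$

Both theorems concern the true error of the best iterate, so a better stopping rule would not help. Because the samples are small, they also exclude every bound of the form $f(\lambda,\epsilon)\,(md)^{C}$ with $C$ an absolute constant, whatever the function $f$.

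Teo et al. (2010) state their guarantee in terms of a Euclidean bound $G$ on the subgradients. Under that assumption the dimension can be removed from the bound, but a polynomial rate is still impossible.

**Theorem 4** *Let $R_{\rm emp}\ge0$ be any convex function whose subgradients have Euclidean norm at most $G$, where $G\ge\lambda$, and let $0<\epsilon\le J(0)$. In every dimension, Algorithm 1 stops within $(25J(0)/\epsilon)^{5G^2/\lambda^2}$ iterations. On the other hand, for $\epsilon=c$ and all sufficiently small $\lambda$, there are SVM problems with $\|x_i\|_2\le1$ on which it needs $\exp(\Omega(\lambda^{-2/7}))$ iterations.*

## 3. Construction of the Hard Problems

We make the algorithm count through all words with $k$ digits in base $n$, so that each cut removes the current word and no later one. Counting alone is not enough. Consecutive words usually differ in one digit, whereas the proof of Theorem 1 shows that the iterates of a long run must be far apart. We therefore attach to each word a list of signatures, all of which change when a single digit changes. Linear equations tie the signatures to the digits, and the algorithm learns these equations during an initial phase.

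Throughout, $k$ is a sufficiently large perfect square, $B:=16k$, and $n>17k$ is prime.

### 3.1 Words and Signatures

A *word* is an element of $\{0,\dots,n-1\}^k$. Words are ordered lexicographically, and the last one is $v^*=(n-1,\dots,n-1)$. Put

$$I(v):=\{i:v_i\ne n-1\},\qquad |v|:=|I(v)|,\qquad \delta(q,v):=|\{i\in I(q):v_i\ne q_i\}|.$$

If $q<v$, the first position at which the two words differ belongs to $I(q)$. Hence $\delta(q,v)\ge1$.

Let $\Gamma_{bi}=1/(b+i)\in\mathbb F_n$ for $0\le b\le B$ and $i\in[k]$. This is a Cauchy matrix, so all of its square submatrices are nonsingular. For $b\in[B]$, the $b$-th *signature* of $v$ is

$$\sigma_b(v):=\sum_{i=1}^k\sigma_{bi}(v_i),\qquad \sigma_{bi}(j):=\big(\mathbf I(j\ne n-1),\ \Gamma_{0i}\,j,\ \Gamma_{bi}\,j\big).$$

The sum is taken in the group $\mathcal G=\mathbb Z_{k+1}\times\mathbb F_n\times\mathbb F_n$. We write $|g|\in\{0,\dots,k\}$ for the first component of $g\in\mathcal G$, so that $|\sigma_b(v)|=|v|$.

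**Lemma 5** *If $q<v$, then $\sigma_b(q)=\sigma_b(v)$ for at most $2(\delta(q,v)-1)$ indices $b$.*

**Proof** Suppose that there are $a\ge1$ such indices. Then $|q|=|v|$, so $|I(v)\setminus I(q)|=|I(q)\setminus I(v)|\le\delta(q,v)$. The number $h$ of nonzero entries of $q-v$ therefore satisfies $1\le h\le2\delta(q,v)$. Counting row $0$, there are $a+1$ rows of $\Gamma$ that annihilate $q-v$. Since every $h\times h$ submatrix is nonsingular, $a+1\le h-1$. ∎

### 3.2 A Polytope That Computes the Signatures

For each $b\in[B]$, form a layered network on $\{0,\dots,k\}\times\mathcal G$. For every digit $j$, it has an arc labelled $j$ from $(i-1,g)$ to $(i,g+\sigma_{bi}(j))$. Let $\mathcal P$ be the set of nonnegative vectors $p=(z,u,\phi)$ with the following properties.

- For each $i\in[k]$, $\sum_{j=0}^{n-1}z_{ij}=1$.
- For each $b$, the vector $k\phi_b$ is a unit flow in the $b$-th network, with source $(0,0)$, which delivers the amount $u_{bg}$ to each vertex $(k,g)$.
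- In each of these flows, the arcs labelled $j$ that enter layer $i$ carry a total of $z_{ij}$.

If $z_{iv_i}=1$ for all $i$, every flow must follow the path spelled by $v$. So each word determines exactly one point $p_v\in\mathcal P$, and at that point $u_{bg}=\mathbf I(g=\sigma_b(v))$.

The coordinates of any point of $\mathcal P$ sum to $\mu:=k+2B=33k$. We may thus write

$$\mathcal P=\Big\{p\ge0:\ \textstyle\sum_jp^{(j)}=\mu,\ \ \langle E_r,p\rangle=0\text{ for }r\in[Q]\Big\}.$$

By appending one redundant equation and rescaling, we arrange that

$$\textstyle\sum_rE_r=0,\qquad\sum_r\|E_r\|_\infty\le1. \tag{2}$$

There are $kn+B(k+1)n^2+Bk(k+1)n^3$ variables, and $Q\le1+k+B(k+1)^2n^2+Bkn$. As $n>17k$, these two numbers sum to less than $n^6$.

For a word $q$, define

$$N_q(p):=\sum_{i\in I(q)}z_{iq_i}-|q|+1,\qquad A_q(p):=\sum_{b=1}^Bu_{b,\sigma_b(q)}.$$

Then $N_q(p_v)=1-\delta(q,v)$, and Lemma 5 gives

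$$N_q(p_v)+\beta A_q(p_v)\le0\qquad\text{whenever }q<v\text{ and }0\le\beta\le\tfrac12. \tag{3}$$

### 3.3 The Itinerary

Introduce an auxiliary variable $o_r$ for each equation. Write $\omega=(o,p)$ and

$$s(\omega):=1-\frac1\mu\sum_j\omega^{(j)},\qquad \mathcal S:=\{\omega\ge0:s(\omega)=0\},\qquad F_r(\omega):=o_r+\langle E_r,p\rangle.$$

We regard $\mathcal P$ as a subset of the simplex $\mathcal S$ by setting $o=0$. Let $\hat o_r$ be the vertex of $\mathcal S$ with $o_r=\mu$. The *itinerary* consists of $\hat o_1,\dots,\hat o_Q$, followed by the points $p_v$ in lexicographic order.

Assign the cost $r$ to the variable $o_r$, the cost $3Q+j(2n^2)^{-i}$ to $z_{ij}$, and the cost $3Q$ to every other coordinate of $p$. Denote these costs by $C_j$, and put $C(\omega):=\sum_jC_j|\omega^{(j)}|$.

**Definition 6** *An affine function is admissible for $\hat o_r$ if it agrees on $\mathcal S$ with a positive multiple of $F_r$. It is admissible for $p_v$ if it agrees on $\mathcal P$ with a positive multiple of $N_v+\beta A_v$, for some $\beta\in[0,\frac12]$.*

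**Lemma 7** *Fix a point of the itinerary, and an admissible function for each earlier point. Then the fixed point is the unique minimizer of $C$ over the part of $\mathcal S$ where all these functions are nonpositive.*

**Proof** Consider first $\hat o_r$. It is feasible, because $F_{r'}(\hat o_r)=0$ for $r'<r$. On the feasible set, $C\ge C+Q\sum_{r'<r}F_{r'}$, with equality at $\hat o_r$. The right-hand side is linear on $\mathcal S$. Its coefficient on $o_r$ is $r$, and by (2) all its other coefficients exceed $r$. So $\hat o_r$ is the unique minimizer.

Now consider $p_v$. Summing the constraints $F_r\le0$ gives $\sum_ro_r\le0$, so $o=0$. The numbers $\langle E_r,p\rangle$ are then nonpositive with sum zero, so they all vanish. Thus every feasible point lies in $\mathcal P$. The point $p_v$ is feasible by (3).

Let $p$ be feasible and put $e_i=1-z_{iv_i}$. Since $A_q\ge0$, we have $N_q(p)\le0$ for all $q<v$. For $j<v_i$, the word $q=(v_1,\dots,v_{i-1},j,n-1,\dots,n-1)$ precedes $v$, and its inequality implies $z_{ij}\le\sum_{i'<i}e_{i'}$. Hence

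$$\sum_j(j-v_i)z_{ij}\ \ge\ e_i-n\sum_{j<v_i}z_{ij}\ \ge\ e_i-n^2\sum_{i'<i}e_{i'}.$$

Multiplying by $(2n^2)^{-i}$ and summing over $i$ yields

$$C(p)-C(p_v)\ge\Big(1-\frac{n^2}{2n^2-1}\Big)\sum_i(2n^2)^{-i}e_i.$$

This is positive unless all $e_i$ vanish, in which case $p=p_v$. ∎

### 3.4 From the Simplex to the Penalty

The weight vector $w$ will consist of $\omega$ and possibly some further coordinates. These have cost zero, and we embed $\mathcal S$ by setting them to zero.

**Lemma 8** *Suppose that the regularization constant is $\nu/\mu$, where $\nu>0$, and that $2\nu s(\omega)$ is one of the cuts in $R_t$. Then $J_t\ge\nu$, with equality exactly at those points of $\mathcal S$ where all cuts are nonpositive.*

**Proof** We have $\|w\|_1/\mu\ge1-s(\omega)$ and $R_t\ge2\nu s(\omega)_+$. Hence $J_t\ge\nu(1+|s(\omega)|)$. The value $\nu$ is attained if and only if $s(\omega)=0$, $\|w\|_1=\sum_j\omega^{(j)}$ and $R_t(w)=0$. ∎

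Call a run *guided* if step 3 always selects, among the minimizers of $J_t$, one of least cost $C$. By Lemmas 7 and 8, a guided run follows the itinerary for as long as it collects admissible cuts. A slight rescaling of the features makes the guidance unnecessary. This is the familiar exact perturbation property of linear programs (Mangasarian and Meyer, 1979).

**Lemma 9** *Suppose that a guided run has a unique choice at iterations $1,\dots,T$, and that $R_{\rm emp}$ is differentiable at $w_0,\dots,w_T$. Divide the $j$-th feature by $1+\kappa C_j$, for every $j$. If $\kappa>0$ is small enough, the run on the new problem is forced up to iteration $T$. In the variables $w^{(j)}/(1+\kappa C_j)$, its iterates are $w_0,\dots,w_T$ and its objective is $J+\kappa\lambda C$.*

**Proof** In the stated variables the risk and its cuts are unchanged, and the penalty gains the term $\kappa\lambda C$. Let $\mathcal F_t$ be the set of minimizers of the polyhedral function $J_t$. By the error bound of Hoffman (1952), there is an $\eta>0$ such that $J_t(w)-\min J_t\ge\eta\operatorname{dist}(w,\mathcal F_t)$ for all $w$ and all $t\le T$.

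Choose $\kappa$ so that the Lipschitz constant of $\kappa\lambda C$ is below $\eta$. Projecting a point outside $\mathcal F_t$ onto $\mathcal F_t$ then strictly decreases $J_t+\kappa\lambda C$. So the only minimizer of this function is the point of least cost in $\mathcal F_t$, which is $w_t$. The claim follows by induction on $t$. ∎

It remains to find data whose cuts along the itinerary are admissible. This is done in Appendices A.2 and A.3.

## 4. Related Research

Lower bounds for BMRM were given by Saha et al. (2009) and Zhang et al. (2010). They concern the squared Euclidean regularizer, and show that the $O(1/\epsilon)$ rate cannot be improved, even for the hinge loss. Later analyses of related methods, such as that of Zhou et al. (2018), also rely on a strongly convex term. We know of no earlier superpolynomial lower bound for BMRM on either of the problems in (1).

With the $L_1$ penalty, BMRM is a form of the cutting plane method of Kelley (1960). An example of Nemirovski shows that Kelley's method can take exponentially many steps in the dimension (see Nesterov, 2004, Section 3.3.2). Its objective is a maximum of two terms, its model has many minimizers, and the slow run comes from choosing among them. Theorem 1 shows that such behaviour is impossible for SVM and Lasso problems at fixed $\lambda$ and $\epsilon$. For LPBoost, another cutting plane method based on linear programs, Warmuth et al. (2007) give a lower bound that is linear in the number of variables.

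Exponential examples are also known for the regularization paths of SVMs and the Lasso (Gärtner et al., 2012; Mairal and Yu, 2012), and for Wolfe's minimum norm point method (see Disser and Mosis, 2026). Those results count the steps of an exact computation. Here the error must stay above a prescribed level throughout the run.

Several of our tools are borrowed. The inequalities $N_q\le0$ are canonical cuts in the sense of Balas and Jeroslow (1972). Conforti et al. (2021) use cutting planes to scan integer points in lexicographic order. Representing a dynamic program by flows is standard (Martin et al., 1990), as is the use of Cauchy matrices for maximum distance separable codes (MacWilliams and Sloane, 1977). What we add is a way to obtain such cuts as exact linearizations of a hinge or squared loss, with iterates as far apart as the covering bound permits.

## 5. Discussion and Conclusion

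Within the stated ranges, we have determined the worst-case exponent of $L_1$ regularized BMRM up to a constant factor: jointly in $\lambda$ and $\epsilon$ for SVMs, and in $\lambda$ at fixed precision for the Lasso. A guarantee polynomial in $d$, $1/\lambda$ and $1/\epsilon$ therefore requires a change to the algorithm or further assumptions on the data.

These are worst-case statements in exact arithmetic, and the constant $c$ is very small. They make no prediction about typical data, and they do not cover the variant of BMRM with line search. Two gaps remain: the dependence of the Lasso exponent on $\epsilon$, and the difference between the exponents $2/7$ and $2$ in Theorem 4.

## Appendix A. Proofs

We treat the Lasso before the SVM, since its data set is simpler. Both proofs use the fact that multiplying all features and $\lambda$ by the same positive number only rescales the iterates.

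Both also fix $n$ in the same way. We will choose $k$ with $34k<d^{1/6}$, and then take a prime $n\in(d^{1/6}/2,\,d^{1/6}]$. Thus $n>17k$, and the construction needs at most $n^6\le d$ coordinates. Any remaining features are set to zero, so the penalty forces their weights to vanish. We take $T=n^k$, which is at least $d^{k/7}$ when $k$ is large. The itinerary has at least $T$ points before its last point $p_{v^*}$.

### A.1 Proof of Theorem 1

Since $\lambda\|w_t\|_1\le J_t(w_t)\le J(0)\le1$, all iterates lie in the $L_1$ ball of radius $1/\lambda$. Suppose that $\epsilon_T>\epsilon$, and let $0\le i<j\le T$. Then $J(w_j)-J_j(w_j)>\epsilon$, and $R_j$ contains the cut at $w_i$. Hence

$$R_{\rm emp}(w_j)-R_{\rm emp}(w_i)-\langle a_{i+1},w_j-w_i\rangle>\epsilon. \tag{4}$$

Put $\|w\|_X^2=\frac1m\sum_r\langle x_r,w\rangle^2$. The slopes of the hinge loss lie in an interval of length one, so for an SVM the left side of (4) is at most $\|w_j-w_i\|_X$. For the Lasso it equals $\frac12\|w_j-w_i\|_X^2$. The iterates are therefore more than $\rho$ apart, where $\rho=\epsilon$ and $\rho=\sqrt{2\epsilon}$ respectively.

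Every point of the ball is the mean of a random vector taking values among the origin and the $2d$ vertices of the ball. The average of $h$ independent copies has mean square error at most $1/(\lambda^2h)$ in $\|\cdot\|_X$. For $h=\lceil4/(\lambda\rho)^2\rceil$, each iterate is thus within $\rho/2$ of one of at most $(2d+1)^h$ averages. No two iterates can share an average, so $T+1\le(2d+1)^h$. ∎

### A.2 Proof of Theorem 3

Let $\sqrt k=\lfloor1/(132\lambda)\rfloor$. Then $34k<\lambda^{-2}\le d^{1/6}$. Put $\beta_0=0$ and $\beta_\ell=(k+\ell-2)/B\in[0,\frac12]$ for $\ell\in[k]$. Before normalization, the regularization constant is $k/\mu$ and the risk is

$$R(\omega)=\frac12\Big[k\,(1+s(\omega))^2+\frac{k}{\mu^2}\sum_rF_r(\omega)^2+\sum_{i}\sum_{j\ne n-1}z_{ij}^2+\sum_{b,g}\beta_{|g|}u_{bg}^2\Big].$$

This has the form $\frac12\|X\omega-y\|_2^2$ with at most $d$ rows and $\|y\|_2=2\sqrt k$. By (2), each column of $X$ has squared norm at most $1+2k/\mu^2\le4$. The cut at $\omega'$ is $\langle X\omega'-y,X\omega-y\rangle-R(\omega')$. We evaluate it in three cases.

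- At the origin, $R=2k$ and the cut is $2k\,s(\omega)$. So Lemma 8 applies with $\nu=k$.
- At $\hat o_r$, we have $R=k$. On $\mathcal S$ the cut equals $k+(k/\mu)F_r-k=(k/\mu)F_r$.
- At $p_v$ with $\ell=|v|\ge1$, we have $R=\frac12(k+\ell+B\beta_\ell)=k+\ell-1$. On $\mathcal P$ the cut equals
$$k+\sum_{i\in I(v)}z_{iv_i}+\beta_\ell A_v-(k+\ell-1)=N_v+\beta_\ell A_v.$$

The cuts in the last two cases are admissible. By Lemmas 7 and 8, the guided run follows the itinerary with a unique choice at every step. The penalty equals $k$ on $\mathcal S$. So the objective is at least $2k=J(0)$ at every point of the itinerary before $p_{v^*}$, while at $p_{v^*}$ it equals $3k/2$.

To normalize, divide $y$ and $\omega$ by $2\sqrt k$ and the objective by $4k$. Now $\|y\|_2=1$, the regularization constant is $1/(66\sqrt k)$, and the two objective values become $1/2$ and $3/8$. Multiply $X$ and the regularization constant by $66\lambda\sqrt k\le1/2$. Then multiply $X$ and $y$ by $\sqrt m$ to write the risk as an average. The result is a Lasso problem with constant $\lambda$.

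Finally apply Lemma 9. It does not enlarge any feature, leaves $J(0)$ unchanged, and raises the objective at each of the finitely many points considered by $O(\kappa)$. For small $\kappa$ we obtain $J(w_t)\ge J(0)=1/2$ for $t\le T$, and $J^*<2/5$. Since $k=\Omega(\lambda^{-2})$, the theorem follows. ∎

### A.3 Proof of Theorem 2

We need random signs with an exact cancellation property on a small sample space. Let $H$ be a Hadamard matrix whose order $D$ is a power of two with $n^6\le D<2n^6$. We identify equations, digits and elements of $\mathcal G$, respectively, with distinct columns of $H$. Given a finite set of blocks, define

$$\zeta_{bj}:=\xi_bH_{aj},$$

where $a$ is a uniformly random row and the $\xi_b$ are independent uniform signs, one for each block.

**Lemma 10** *Select a column $j_b$ for each block $b$ in some subset of the blocks. The selected signs $\zeta_{bj_b}$ are independent and uniform. Conditionally on them, every other $\zeta_{bj}$ has mean zero.*

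**Proof** The selected signs are independent and uniform for each fixed $a$, and so they are jointly independent of $a$. In a selected block, $\zeta_{bj}=\zeta_{bj_b}H_{aj_b}H_{aj}$, and distinct columns of $H$ are orthogonal. In any other block, $\xi_b$ is independent of $a$ and of the selected signs. ∎

**Parameters.** Let $\sqrt k=\lfloor(2\cdot10^5\lambda\epsilon)^{-1}\rfloor$, so that $34k<d^{1/6}$. By taking $c$ small, we may assume that $k$ is large and that $\lambda,\epsilon\le1/200$.

Let $S_\ell$ denote a sum of $\ell$ independent uniform signs, and set

$$\theta=4\sqrt k+1,\qquad P=\Pr(S_B>\theta),\qquad \varrho=\mathbf E[S_B\mid S_B>\theta]/\theta.$$

Since $\theta/\sqrt B\to1$, the central limit theorem gives $P\to0.158\ldots$ and $\varrho\to1.525\ldots$ as $k\to\infty$. So we may assume that $P\ge1/8$ and $3/2\le\varrho\le2$. For $\ell\in[k]$ put

$$\alpha_\ell=\frac{\mathbf E(S_\ell)_+}{\ell},\qquad h_\ell=\frac{\sqrt k}2+\alpha_\ell(\ell-1)-\frac12\Pr(S_\ell>0),\qquad\pi_\ell=\frac{h_\ell}{2\theta P},$$

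and let $\pi_0=0$. Khintchine's inequality $\sqrt{\ell/3}\le\mathbf E|S_\ell|\le\sqrt\ell$ gives

$$\alpha_\ell\ge\frac1{4\sqrt k},\qquad\frac{\sqrt k}2-\frac14\le h_\ell\le\sqrt k,\qquad0<\pi_\ell\le1. \tag{5}$$

By symmetry, $\alpha_\ell$ is the expectation of the first sign times $\mathbf I(S_\ell>0)$. It is therefore a multiple of $2^{-\ell}$, and $2^Bh_\ell$ is an integer. Hence every $\pi_\ell$ is a multiple of $1/L$, where $L=2^{B+1}\theta P$ is an integer. Let $U$ be uniform on $\{1/L,2/L,\dots,1\}$, independently of all signs, and put $\chi_\ell=\mathbf I(U\le\pi_\ell)$.

**The data.** Define four random affine functions on $\mathcal S$:

$$
\begin{aligned}
f_1&=\pm\sqrt k\ \text{ with equal probability}, &
f_2&=\sum_r\zeta_{1r}F_r-\sqrt k,\\
f_3&=\sum_{i}\sum_{j\ne n-1}\zeta_{ij}z_{ij}-\frac12, &
f_4&=2\Big(\sum_{b,g}\chi_{|g|}\,\zeta_{bg}\,u_{bg}-\theta\Big).
\end{aligned}
$$

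The signs in $f_2$, $f_3$ and $f_4$ use $1$, $k$ and $B$ blocks respectively. Extend each function to a linear form in $\omega$ by multiplying its constant term by $1-s(\omega)$. All coefficients of these forms have absolute value at most $3$.

Add one coordinate $\psi$, so that $w=(\psi,\omega)$, and let $\gamma=64\epsilon/\sqrt k$. Each outcome of $f_e$, for $e\in[4]$, gives an instance with label $+1$ and with feature vector $x$ defined by

$$1-\langle x,w\rangle=s(\omega)+\gamma f_e(\omega)-\frac{4\psi}{\mu}\,\mathbf I(e\ne1). \tag{6}$$

The four sample spaces have sizes $2$, $2D$, $2^kD$ and $2^BDL$, each of which divides the last. Repeat instances so that each family makes up a quarter of the sample. Then

$$m=4\cdot2^BDL\le16\,\theta\,2^{32k}d\le2^{33k}d\le2^{1/(\lambda\epsilon)^2}d.$$

We analyze this sample with the regularization constant $1/(8\mu)$. To obtain the constant $\lambda$, multiply the features by $8\mu\lambda$. Their absolute values are then at most

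$$8\mu\lambda\,(4/\mu+3\gamma)=32\lambda+50688\,\lambda\epsilon\sqrt k\le1,$$

so the result is an SVM problem.

At a point where no expression (6) vanishes, the risk is differentiable. The cut there is the sum of those expressions (6) that are positive at the point, divided by $m$.

**The first two cuts.** At $w_0=0$ every expression (6) equals $1$. The first cut is

$$1-\frac{3\psi}\mu-\frac{1+\tau}{\mu}\sum_j\omega^{(j)},\qquad\text{where }\ \tau=\frac\gamma4\Big(\sqrt k+\frac12+2\theta\Big)\in(0,1].$$

It equals $-\tau<0$ on $\mathcal S$. The slope $3/\mu$ in $\psi$ exceeds both the regularization constant and the slope in every other coordinate. So $J_1$ has the unique minimizer $w_1=(\mu/3,0)$.

At $w_1$, the expression (6) equals $1$ for the first family and $-1/3$ for the others. The second cut is therefore $s(\omega)/4$, and Lemma 8 applies from now on with $\nu=1/8$. We also have $J(w_0)=1$ and $J(w_1)=7/24$.

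**Cuts along the itinerary.** Let $\omega'\in\mathcal S$ be a point at which no outcome of any $f_e$ vanishes. The cut at $\omega'$ agrees on $\mathcal S$ with $(\gamma/4)K_{\omega'}$, where

$$K_{\omega'}(\omega):=\sum_{e=1}^4\mathbf E\big[\mathbf I(f_e(\omega')>0)\,f_e(\omega)\big].$$

Moreover, $J(\omega')=\frac18+\frac\gamma4K_{\omega'}(\omega')$. The first family always contributes $\sqrt k/2$ to $K_{\omega'}$.

At $\hat o_r$ we have $f_3=-1/2$, $f_4=-2\theta$ and $f_2=\zeta_{1r}\mu-\sqrt k$. None of these vanishes, and $f_2$ is positive exactly when $\zeta_{1r}=1$. By Lemma 10, the second family contributes $(F_r-\sqrt k)/2$. Thus

$$K_{\hat o_r}=F_r/2,$$

which is admissible. Its value at $\hat o_r$ is $\mu/2$.

At $p_v$ with $\ell=|v|\ge1$, we have $f_2=-\sqrt k$. By Lemma 10, $f_3$ is distributed as $S_\ell-1/2$, and $f_4$ as $2(\chi_\ell S_B-\theta)$. Neither can vanish, since $S_\ell$ is an integer, $S_B$ is even and $\theta$ is odd. Lemma 10 also shows that all unselected signs drop out of the expectations. The third family therefore contributes

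$$\alpha_\ell\sum_{i\in I(v)}z_{iv_i}-\frac12\Pr(S_\ell>0)=\alpha_\ell N_v+h_\ell-\frac{\sqrt k}2.$$

The fourth contributes

$$2\pi_\ell P\Big(\frac{\varrho\theta}{B}A_v-\theta\Big)=\frac{h_\ell\varrho}{B}A_v-h_\ell.$$

Adding the contribution of the first family cancels the remaining constants:

$$K_{p_v}=\alpha_\ell\,(N_v+\beta A_v),\qquad\beta=\frac{h_\ell\varrho}{B\alpha_\ell}\le\frac{\sqrt k\cdot2\cdot4\sqrt k}{16k}=\frac12.$$

This cut is admissible as well. By (5), its value at $p_v$ is $\alpha_\ell+h_\ell\varrho\ge\frac34\sqrt k-\frac38\ge\frac58\sqrt k$.

**Conclusion.** By Lemmas 7 and 8, the guided run follows the itinerary from $w_2$ on, with a unique choice at every step. At $w_0$, at $w_1$, and at every point of the itinerary before $p_{v^*}$, the risk is differentiable and

$$J\ge\frac18+\frac\gamma4\cdot\frac58\sqrt k=\frac18+10\epsilon.$$

At $p_{v^*}$ we have $I(v^*)=\emptyset$ and $\chi_0=0$, so only the first family incurs a loss. Hence

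$$J^*\le J(p_{v^*})=\frac18+\frac\gamma4\cdot\frac{\sqrt k}2=\frac18+8\epsilon.$$

Apply Lemma 9 with $\kappa$ so small that the objective at $p_{v^*}$ rises by less than $\epsilon$. The run is then forced up to iteration $T$, and each of $w_0,\dots,w_T$ has error greater than $\epsilon$. Since $k=\Omega((\lambda\epsilon)^{-2})$, the theorem follows. ∎

### A.4 Proof of Theorem 4

Put $\rho=J(0)/\epsilon\ge1$ and $M=4G^2/\lambda^2$, and suppose that $\epsilon_T>\epsilon$. Inequality (4) holds for any convex risk, so $w_1,\dots,w_T$ are more than $\epsilon/(2G)$ apart in the Euclidean norm.

The values $J_t(w_t)$ are nondecreasing and lie in $[0,J(0)]$. Group the indices $t$ by the value of $\lfloor J_t(w_t)/\Delta\rfloor$, where $\Delta=\lambda\epsilon/(16G)$. There are at most $17\rho G/\lambda$ groups.

Let $t$ be the first index of a group. By optimality of $w_t$, there is an $\bar a\in\partial R_t(w_t)$ with $\|\bar a\|_\infty\le\lambda$ and $\langle\bar a,w_t\rangle=-\lambda\|w_t\|_1$. Since $\|\bar a\|_2\le G$, the set $Z=\{i:|\bar a^{(i)}|>\lambda/2\}$ has at most $M$ elements. For every $j$ in the group, the inequality $R_j\ge R_t$ gives

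$$\Delta\ge J_j(w_j)-J_t(w_t)\ge\lambda\|w_j\|_1+\langle\bar a,w_j\rangle\ge\frac\lambda2\sum_{i\notin Z}|w_j^{(i)}|.$$

So the part of $w_j$ outside $Z$ has norm at most $\epsilon/(8G)$. The restrictions to $Z$ of the iterates in the group are therefore more than $\epsilon/(4G)$ apart.

Divide these restrictions by $\epsilon/(8G\sqrt M)$ and round each coordinate towards zero. The resulting integer vectors are distinct. Since $\|w_j\|_1\le J(0)/\lambda$, their $L_1$ norms are at most $4M\rho$. The number of such vectors is at most

$$\sum_{y\in\mathbb Z^Z}e^{M-\|y\|_1/(4\rho)}\le\big(e(1+8\rho)\big)^M\le(25\rho)^M.$$

Thus $T+1\le18\rho\,(G/\lambda)(25\rho)^M\le(25\rho)^{5G^2/\lambda^2}$, which proves the upper bound.

For the lower bound, define $\lambda'$ by $\lambda=\frac12\lambda'(c\lambda')^6$. Apply Theorem 2 with the constant $\lambda'$, the precision $c$ and $d=\lceil(c\lambda')^{-12}\rceil$. Multiplying the features by $\lambda/\lambda'\le d^{-1/2}$ gives an equivalent problem with constant $\lambda$ and $\|x_i\|_2\le1$. It needs $\exp(\Omega(\lambda'^{-2}))=\exp(\Omega(\lambda^{-2/7}))$ iterations. ∎

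## References

E. Balas and R. Jeroslow. Canonical cuts on the unit hypercube. *SIAM Journal on Applied Mathematics*, 23(1):61–69, 1972.

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

M. Conforti, M. De Santis, M. Di Summa, and F. Rinaldi. Scanning integer points with lex-inequalities: a finite cutting plane algorithm for integer programming with linear objective. *4OR*, 19, 2021.

Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

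J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of the International Conference on Machine Learning*, 2012.

O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752, 1979.

R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

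A. Saha, X. Zhang, and S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334, 2009.

C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *Journal of Machine Learning Research*, 11:311–365, 2010.

M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *Advances in Neural Information Processing Systems 20*, 2007.

X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *Advances in Neural Information Processing Systems 23*, 2010.

S. Zhou, S. Gupta, and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. arXiv:1807.07531, 2018.
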